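# Breakdown points of conditional empirical likelihood for quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional empirical likelihood (CEL) estimator for linear quantile regression is known to be efficient. We ask what fraction of arbitrary outliers it can withstand. An adversary adds points to an i.i.d. sample with continuous regressors on a cube, and the sample size grows in fixed dimension. For the median, the breakdown point of the kernel CEL estimator is asymptotically at least $0.1997\ldots$. No larger constant holds in all dimensions, whatever the product kernel. If the local likelihoods are integrated, instead of summed over the sample points, the estimator remains efficient under density and bandwidth conditions. Its breakdown point for the median is then strictly above $1/3$, the value for deepest regression, and at most $1-\log 2/\log 3=0.369\ldots$. Both bounds are best possible over data distributions, and we obtain their analogues for every quantile. For the integrated median criterion, empirical likelihood is an end point of the interval of positive Cressie–Read indices that guarantee $1/3$. The Hellinger distance lies outside this interval.

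JEL classification: C14; C21

Keywords: Quantile regression; Empirical likelihood; Breakdown point

## 1 Introduction

This paper studies the resistance of CEL estimators for quantile regression to gross errors. Otsu (2003, 2008) applied the CEL method of Kitamura, Tripathi, and Ahn (2004) and Zhang and Gijbels (2003) to this model and showed that it attains the efficiency bound of Newey and Powell (1990). His criterion has a closed form, which goes back to LeBlanc and Crowley (1995). It is a sum of bounded divergences between local frequencies of negative residuals and the quantile level. So the criterion sees only residual signs, and no observation can contribute an unbounded amount. This suggests a question: is the efficient estimator also a high-breakdown estimator?

We answer it for i.i.d. data with continuous regressors on a cube, contaminated by added points that may depend on the sample. All statements are asymptotic in the sample size.

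(i) *The kernel estimator.* Its breakdown point has a positive lower bound that depends only on the quantile level. For the median the bound is $0.1997\ldots$, and it cannot be improved uniformly in the dimension.

(ii) *The integrated estimator.* Summing over sample points lets outliers choose where the criterion is evaluated. Integration removes this weakness and, under density and bandwidth conditions, preserves efficiency. For the median, the breakdown point then exceeds $1/3$ for every distribution we allow, and is at most $0.369\ldots$. We give sharp bounds of this kind for all quantiles.

(iii) *The choice of divergence.* For the integrated median criterion, a Cressie–Read index $\lambda>0$ guarantees $1/3$ if and only if $\lambda\ge(3/2)^{\lambda-1}$. Empirical likelihood is the case $\lambda=1$.

(iv) *The price.* For the integrated median estimator we find the exact set of biases that small contamination can produce. Under the density conditions, its radius is of the order of the square root of the contamination.

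The estimator of Koenker and Bassett (1978) is vulnerable to leverage points (He, Jurečková, Koenker, and Portnoy (1990)). The closest robust method to ours is the deepest regression of Rousseeuw and Hubert (1999), which also uses only residual signs. Under a linear conditional median its breakdown point for added points is $1/3$ (Van Aelst and Rousseeuw (2000)). Its limit law is not normal (Bai and He (1999)), so it does not attain the efficiency bound. Result (ii) improves on deepest regression in both respects. We know of no earlier sign-based criterion shown to pass $1/3$ with continuous regressors, and of no earlier breakdown calculation for CEL.

Larger breakdown points are available from estimators that use the sizes of residuals (Maronna and Yohai (1993), Adrover, Maronna, and Yohai (2004)). Efficiency under a parametric error law can also be added to a robust initial fit (Gervini and Yohai (2002), Bondell and Stefanski (2013)). We therefore claim no record among all regression estimators. Our results concern a single likelihood criterion, with no initial fit or scale estimate.

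The idea that a minimum divergence estimator can be both efficient and robust is due to Beran (1977); see also Lindsay (1994). For moment restrictions, Schennach (2007) and Kitamura, Otsu, and Evdokimov (2013) give reasons to prefer exponential tilting and the Hellinger distance to empirical likelihood. Result (iii) ranks the Hellinger distance and empirical likelihood the other way, under a different notion of robustness.

Section 2 defines the estimator and its breakdown point. Sections 3 and 4 treat the kernel and integrated criteria, Section 5 gives results (iii) and (iv), and Section 6 concludes. The proofs are in the appendices.

## 2 Setup and background

Let $x=(1,z')'$ with $z\in\mathbb R^d$, $d\ge1$, and let $y=x'\beta_0+e$. Write $F(e|z)$ for the conditional distribution function of $e$ and $P$ for the law of $(z,y)$. The quantile level $\tau\in(0,1)$ is fixed.

**Assumption 1.** *Assume that*

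(i) *$(z_i,y_i)$, $i=1,\dots,n$, are i.i.d., and $z$ is supported on $\mathcal X=[0,1]^d$ with a continuous, strictly positive density $p$;*

(ii) *$F$ is continuous on $\mathbb R\times\mathcal X$, and $F(e|z)=\tau$ if and only if $e=0$.*

**Assumption 2.** *Assume that*

(i) *$K(u)=\prod_{l=1}^d\kappa(u_l)$, where $\kappa$ is a symmetric Lipschitz density supported on $[-1,1]$;*

(ii) *$b=b_n\to0$ and $nb^d/\log n\to\infty$.*

Assumption 1 allows heteroskedastic and asymmetric errors and requires no moments. Put $K_b(u)=b^{-d}K(u/b)$, and let $\mathcal X_n=[b^\mu,1-b^\mu]^d$ for some $0<\mu<1$. The mass of the window centered at $t$, and its share of negative residuals, are

$$N(t)=\sum_jK_b(z_j-t),\qquad W(t,\beta)=\frac1{N(t)}\sum_jK_b(z_j-t)I(y_j\le x_j'\beta).$$

Let

$$\ell(w)=w\log\frac w\tau+(1-w)\log\frac{1-w}{1-\tau},\qquad \rho=\min\{\tau,1-\tau\},\qquad\Lambda=\log\frac1\rho ,$$

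so that $0\le\ell\le\Lambda$. By Otsu (2003, equation (11)), the CEL log-likelihood ratio is $-D(\beta)$, where

$$D(\beta)=\sum_iI(z_i\in\mathcal X_n)\,\ell(W(z_i,\beta)).\tag{1}$$

We minimize over all of $\mathbb R^{d+1}$, since a compact parameter space would rule out breakdown by definition. The criterion takes finitely many values, so minimizers exist.

Now add $k$ arbitrary points of $\mathbb R^d\times\mathbb R$ to the $n$ *clean* ones. All sums then run over $n+k$ points, while $b$ and $\mathcal X_n$ are unchanged. Following Donoho and Huber (1983), the breakdown point $\varepsilon_n$ is the smallest $k/(n+k)$ for which the minimizers, over all choices of the added points, form an unbounded set. Define

$$\underline\varepsilon(P)=\sup\{\varepsilon:\Pr(\varepsilon_n\ge\varepsilon)\to1\},\qquad\overline\varepsilon(P)=\inf\{\varepsilon:\Pr(\varepsilon_n\le\varepsilon)\to1\}.$$

None of our bounds depends on how ties among minimizers are broken.

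Discarding points outside $\mathcal X$ does not by itself give a bound free of the dimension. Let $z$ be uniform and consider least absolute deviations. Put $k$ points at the corner $(1,\dots,1)$, on the plane $y=T\sum_l(z_l-\frac12)$. As $T\to\infty$, this plane beats every bounded one if $kd/2>\sum_i|\sum_l(z_{il}-\frac12)|$. Hence the breakdown point of that estimator is asymptotically at most $(3d)^{-1/2}$.

## 3 Conditional empirical likelihood

Suppose that a window holds $c$ units of added mass per unit of clean mass, and put $a=c/(1+c)$. The true plane sees a share of negative residuals in $[\tau-a\tau,\ \tau+a(1-\tau)]$. A remote plane sees a share in $[0,a]\cup[1-a,1]$. Let $\psi(c)$ be the maximum of $\ell(w)-\ell(w')$ over $w$ in the first set and $w'$ in the second, and let $\bar\psi$ be its least concave majorant on $[0,\infty)$.

The function $\psi$ is continuous and bounded, with $\psi(0)=\log(1-\rho)<0$. So $\bar\psi$ is continuous and nondecreasing, with $\bar\psi(0)=\psi(0)$, and the equation

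$$\Lambda c+\bar\psi(c)=0$$

has a unique root $c_\tau>0$. Write $H(w)=-w\log w-(1-w)\log(1-w)$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. Then the estimator based on (1) satisfies $\underline\varepsilon(P)\ge c_\tau/(1+c_\tau)$. For $\tau=1/2$ this bound is the root $\varepsilon_0=0.1997\ldots$ in $(0,1/2)$ of*

$$\varepsilon\log2=(1-\varepsilon)\Big\{H\Big(\frac{1-\varepsilon}2\Big)-H(\varepsilon)\Big\}.$$

The bound allows each outlier to count twice: once in the windows of clean points, and once as a center in (1). One might expect the two roles to compete, but in high dimension they do not. Let $\varepsilon_1=0.2079\ldots$ be the root in $(0,1/2)$ of $\varepsilon\log2=(1-\varepsilon)\{\log2-H(\varepsilon)\}$.

**Theorem 3.2.** *Let $\tau=1/2$ and $\eta>0$. There is $d_0$, depending only on $\eta$, such that for $d\ge d_0$ and every kernel and bandwidth satisfying Assumption 2, the estimator based on (1) has*

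(i) *$\overline\varepsilon(P)\le\varepsilon_1+\eta$ for every $P$ satisfying Assumption 1;*

(ii) *$\overline\varepsilon(P)\le\varepsilon_0+\eta$ for some such $P$.*

Thus in high dimension the kernel estimator breaks down near one fifth, whatever the distribution. The attack uses outliers whose density oscillates at the scale of the bandwidth. Clean centers see only its average, while the outliers themselves sit on its peaks.

## 4 Integrated conditional empirical likelihood

The remedy is to take the centers from the kernel density estimate instead of the sample. The integrated CEL (ICEL) estimator $\tilde\beta$ minimizes

$$\tilde D(\beta)=\int_{\mathcal X_n}N(t)\,\ell(W(t,\beta))\,dt.\tag{2}$$

Integrated local empirical likelihoods have been used for testing by Chen, Härdle, and Li (2003). What matters here is the weight $N(t)$, which gives each observation a total mass of at most one, wherever the others lie. We first check that efficiency is preserved on clean data.

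**Assumption 3.** *Assume that*

(i) *$F$ has a density $f(e|z)$ that is continuous on $\mathbb R\times\mathcal X$ and Lipschitz in $e$ uniformly in $z$, with $f(0|z)>0$;*

(ii) *$b^d\propto n^{-\xi}$ with $0<\xi<1/5$.*

Part (ii) is narrower than Otsu's range $\xi<1/2$, and permits a short proof. The breakdown results do not use Assumption 3.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold and no points are added. Then*

$$n^{1/2}(\tilde\beta-\beta_0)\xrightarrow{d}N(0,V),\qquad V=\tau(1-\tau)E[f(0|z)^2xx']^{-1}.$$

The matrix $V$ is the Newey–Powell bound. For the breakdown point, define

$$c_-=\frac{-(1-\rho)\log(1-\rho)}{\log(1/\rho)},\qquad c_+=\frac{\log(1+\rho)}{\log(1/\rho)}.$$

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold. Then the ICEL estimator satisfies*

$$\frac{c_-}{1+c_-}<\underline\varepsilon(P)\le\overline\varepsilon(P)\le\frac{c_+}{1+c_+}.$$

*In every dimension, over all $P$ satisfying Assumption 1, the infimum of $\overline\varepsilon(P)$ is the left bound and the supremum of $\underline\varepsilon(P)$ is the right bound. In particular, for $\tau=1/2$,*

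$$\frac13<\underline\varepsilon(P)\le\overline\varepsilon(P)\le1-\frac{\log2}{\log3}.$$

To see why $1/3$ is passed, place high outliers so that they form one third of every window. The true plane sees a negative share of $1/3$ and a remote plane sees $2/3$, so the two tie. But a plane raised a little above the truth does better than both, and the adversary must pay more to defeat it too.

Away from the median the two bounds nearly coincide. They are $0.135$ and $0.139$ at the quartiles, and $0.0396$ and $0.0397$ at the first and ninth deciles, after rounding. These values are well below $\rho$, the breakdown point of a sample quantile. Our comparison with deepest regression concerns the median only.

The lower bound does not come from trimming. Its proof allows every added point a total effect of $\Lambda$, wherever it lies, and centers outside $\mathcal X_n$ carry only $o_p(n)$ of the clean mass. It therefore also holds when the integral in (2) is taken over $\mathbb R^d$.

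## 5 Extensions

### 5.1 Cressie–Read divergences

Let $\tau=1/2$. Replacing the local empirical likelihood by the Cressie and Read (1984) discrepancy of index $\lambda>0$ replaces $\ell$ in (2) by

$$\ell_\lambda(w)=\frac{(2w)^\lambda+(2-2w)^\lambda-2}{2\lambda(\lambda-1)},\qquad\ell_1=\ell.$$

The index $1/2$ gives the Hellinger distance, and the index $2$ gives a quadratic criterion. Since $\ell_\lambda''(1/2)=4$ for all $\lambda$, Theorem 4.1 holds for each of them with the same proof.

**Theorem 5.1.** *Let $\tau=1/2$ and $\lambda>0$, and suppose that Assumption 2 holds. If $\lambda\ge(3/2)^{\lambda-1}$, that is, if $1\le\lambda\le4.93\ldots$, then $\underline\varepsilon(P)\ge1/3$ for every $P$ satisfying Assumption 1. Otherwise $\overline\varepsilon(P)<1/3$ for some such $P$.*

Indices below one attach too large a penalty to windows in which all residuals have the same sign. An adversary can create such windows cheaply.

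### 5.2 Bias under small contamination

Let $\tau=1/2$, $G_\beta(z)=F(x'(\beta-\beta_0)|z)$, and $\mathcal I(\beta)=E\,\ell(G_\beta(z))$.

**Theorem 5.2.** *Suppose that Assumptions 1 and 2 hold with $\tau=1/2$. There is $c_P>0$ such that the following hold for the ICEL estimator, for all $0<c<c_P$ and $\delta>0$, with probability tending to one.*

(i) *Whenever at most $cn$ points are added, every minimizer satisfies $\mathcal I(\tilde\beta)\le c\log2+\delta$.*

(ii) *For a fixed $\beta$ with $\mathcal I(\beta)<c\log2$, at most $cn$ points can be added so that every minimizer is within $\delta$ of $\beta$.*

Under Assumption 3(i), $\mathcal I(\beta)\sim\frac12(\beta-\beta_0)'V^{-1}(\beta-\beta_0)$ as $\beta\to\beta_0$. The maximal asymptotic bias in the norm defined by $V^{-1}$ is therefore $(1+o(1))\sqrt{2c\log2}$ as $c\to0$. The constant does not depend on $P$ or $d$. The order is worse than that of deepest regression, whose bias is linear in small contamination (Van Aelst and Rousseeuw (2000)).

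## 6 Conclusion

Under our assumptions, efficient CEL estimation of a regression quantile has a breakdown point bounded away from zero in all dimensions. For the median, the sharp guarantee is $0.1997\ldots$ for the kernel criterion and $1/3$ for the integrated one, and the latter is always exceeded.

We have not determined the limit of $\varepsilon_n$ for a given distribution, or the sharp guarantee for the kernel criterion in a fixed dimension. Contamination by replacement and joint estimation of several quantiles are also left open.

## A Mathematical proofs

### Notation

The criteria are regression equivariant, so we take $\beta_0=0$. Then $G_\beta(z)=F(x'\beta|z)$. Let $C$ denote generic constants, and put $x_t=(1,t')'$ and

$$Z(\beta,\eta)=\{t\in\mathcal X:|x_t'\beta|<\eta|\beta|\}.$$

We call a center $t$ *regular* if $t\in\mathcal X_n\setminus Z(\beta,\eta)$. Write $N=N^0+N^a$ for the clean and added parts of the mass, and $W^0$ for the share of negative residuals among clean points. Note that $\int N^a\le k$.

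For $u,v\ge0$ let

$$\Phi(u,v)=(u+v)\,\ell\Big(\frac u{u+v}\Big),\qquad S(u,v)=(u+v)\,H\Big(\frac u{u+v}\Big).$$

The integrand of (2) is $\Phi$ evaluated at the negative and positive masses. Both functions are continuous and homogeneous of degree one. The function $\Phi$ is convex, hence subadditive, and $S$ is nondecreasing in each argument.

The letter $\zeta$ denotes a remainder that can be made arbitrarily small, with probability tending to one, uniformly over the values of $\beta$ and the added points under consideration. In lower bounds we consider $|\beta|\ge M$, and take $\eta$ small, then $M$ large, then $n$ large.

In upper bounds, $T$ is any number exceeding $\max_{i\le n}|y_i|$, and

$$\beta_T=(T,0,\dots,0)',\qquad B_T=\{\beta:\sup_{t\in\mathcal X}|x_t'\beta|<T/2\}.$$

Added points have $y=T/2$ or $y=2T$, so their residuals are positive on $B_T$. If $\beta_T$ beats all of $B_T$ for every such $T$, the estimator breaks down.

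### Proof of Theorem 3.1

Fix $c<c_\tau$, and let $k\le cn$ and $|\beta|\ge M$. Let $J$ be the set of clean indices $i$ for which $z_i$ is regular. By Lemma B.1, $|J|\ge(1-\zeta)n$. For $i\in J$ put $c_i=N^a(z_i)/N^0(z_i)$.

Consider an added point $z$ lying in the window of some $i\in J$. For large $n$ it belongs to $[b,1-b]^d$. By Lemma B.1, both $N^0(z)$ and $N^0(z_i)$, for every such $i$, equal $np(z)(1+o_p(1))$, uniformly in $z$. By the symmetry of $K$,

$$\sum_{i\in J}\frac{K_b(z-z_i)}{N^0(z_i)}\le1+\zeta.$$

Summing over the added points gives $\sum_{i\in J}c_i\le(1+\zeta)k$.

For $i\in J$, Lemma B.1 shows that $W^0(z_i,0)$ is within $\zeta$ of $\tau$ and $W^0(z_i,\beta)$ is within $\zeta$ of $\{0,1\}$. Since $\ell$ is uniformly continuous,

$$\ell(W(z_i,0))-\ell(W(z_i,\beta))\le\bar\psi(c_i)+\zeta.$$

Every other center, clean or added, contributes at most $\Lambda$ to $D(0)-D(\beta)$. Jensen's inequality and the monotonicity and continuity of $\bar\psi$ give

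$$D(0)-D(\beta)\le n\{\Lambda c+\bar\psi(c)+\zeta\}<0.$$

So every minimizer has norm less than $M$.

For $\tau=1/2$ we have $\ell=\log2-H$, and

$$\psi(c)=H(\min\{a,\tfrac12\})-H\big(\tfrac{1-a}2\big).$$

For $a<1/2$ this is increasing in $a$, with second derivative $-1/\{a(1-a)\}+1/(1-a^2)<0$. It is therefore concave in $c$. For $a>1/2$ we have $\psi'(c)=(1-a)^2\operatorname{artanh}a$. This is decreasing, because $2\operatorname{artanh}a>\log3>1/(1+a)$. The derivative is continuous at $a=1/2$, so $\bar\psi=\psi$. Multiplying $c\log2+\psi(c)=0$ by $1-a$ gives the stated equation. $\square$

### Proof of Theorem 3.2

Fix $c>0$ and $L>0$, let $d>L$, and put $\gamma=e^{-L/8}$. The function $\omega\mapsto\int\kappa(u)\cos(\omega u)\,du$ is continuous, equals one at zero, and vanishes at infinity. Choose $\omega>0$ at which it equals $L/d$.

For $0\le s\le1$, the function $\pi_s(\theta)=\prod_l(1+s\cos\theta_l)$ is a density with respect to the uniform law on the torus. By the symmetry of $\kappa$,

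$$\int K(u)\,\pi_s(\theta+\omega u)\,du=\pi_{sL/d}(\theta).$$

Write $\theta(t)=\omega t/b$ modulo $2\pi$. Add two groups of independently drawn points:

- $\lfloor cn\rfloor$ *high* points, with $y=2T$ and $z$ from the density proportional to $p(z)\pi_{1/2}(\theta(z))$;
- $\lfloor\gamma cn\rfloor$ *middle* points, with $y=T/2$ and $z$ from the density proportional to $p(z)\pi_1(\theta(z))$.

By the Riemann–Lebesgue lemma, both normalizing constants tend to one. By (B.1), uniformly on $\mathcal X_n$, the clean, high, and middle masses at $t$, divided by $np(t)$, are

$$1,\qquad c\,\pi_{L/(2d)}(\theta(t)),\qquad\gamma c\,\pi_{L/d}(\theta(t)),\tag{3}$$

up to $o_p(1)$. The Riemann–Lebesgue lemma and the law of large numbers also identify the limiting empirical law of $\theta(z_i)$. It is uniform over the clean points, and has density $\pi_{1/2}$ over the high points.

Now

$$\log\pi_{sL/d}(\theta)=sL\cdot\frac1d\sum_l\cos\theta_l+O(L^2/d).$$

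Under either law the coordinates are i.i.d. The mean of $\cos\theta_l$ is $0$ under the first and $1/4$ under the second. Hence, as $d\to\infty$, the triple (3) converges in probability to $(1,c,\gamma c)$ at clean centers and to $(1,ce^{L/8},ce^{L/8})$ at high centers.

Take $L$ large and then $d$ large. These choices involve neither $\kappa$ nor $P$. Apart from $\zeta n$ centers, which include all middle points, the following hold up to $\zeta$:

- at a high center, $W(\cdot,\beta_T)=1/2$, and $W(\cdot,\beta)=0$ for all $\beta\in B_T$;
- at a clean center, $W(\cdot,\beta_T)=1/(1+c)$, and $W(\cdot,\beta)=W^0(\cdot,\beta)/(1+c)$ for all $\beta\in B_T$.

With Lemma B.1 we obtain, uniformly on $B_T$,

$$\frac{D(\beta)-D(\beta_T)}n\ge c\log2+\frac1n\sum_{i\le n}\ell\Big(\frac{G_\beta(z_i)}{1+c}\Big)-\ell\Big(\frac1{1+c}\Big)-\zeta.\tag{4}$$

For (i), drop the sum. The right side is positive when $c/(1+c)$ slightly exceeds $\varepsilon_1$. At most $(1+\gamma)cn$ points were added, and $\gamma$ is arbitrarily small.

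For (ii), take $P=P_\nu$ from Lemma B.3 with $\nu$ large, and let $a=c/(1+c)$ slightly exceed $\varepsilon_0$. Since $a<1/3$, the least value of $\ell(G/(1+c))$ over $G\in\{0,\frac12,1\}$ is attained at $G=\frac12$. The right side of (4) is then at least $c\log2+\psi(c)-\zeta$, which is positive. $\square$

### Proof of Theorem 4.1

Put $m=nb^d$, $r_n=m^{-1/2}\log n$, and $w_j(t)=K_b(z_j-t)/N(t)$. Let $\bar G(t,\beta)=\sum_jw_j(t)G_\beta(z_j)$. By (B.1), uniformly on $\mathcal X_n$,

$$\sup_\beta|W(t,\beta)-\bar G(t,\beta)|=O_p\big(\sqrt{\log n/m}\big),\tag{5}$$

$$\sup_{|\beta|\le r_n}|W(t,\beta)-W(t,0)-\bar G(t,\beta)+\tau|=O_p\big(\sqrt{r_n\log n/m}\big).\tag{6}$$

For (6), the relevant functions have second moments at most $Cb^dr_n$.

Since $\bar G(t,0)=\tau$, (5) gives $\tilde D(\tilde\beta)\le\tilde D(0)=O_p(n\log n/m)$. Using $\ell(w)\ge2(w-\tau)^2$ and (5) again,

$$\int_{\mathcal X_n}(\bar G(t,\tilde\beta)-\tau)^2dt=O_p(\log n/m).$$

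For a fixed small $\eta$, the regular centers have measure at least $1/2$. Throughout the window of such a center, $x'\beta$ has one sign and $|x'\beta|\ge\eta|\beta|/2$. By Assumption 3(i), $|\bar G(t,\beta)-\tau|\ge C^{-1}\min\{|\beta|,1\}$ there. Hence $|\tilde\beta|\le r_n$ with probability tending to one.

Let $g(t)=\sum_jw_j(t)f(0|z_j)x_j$. On the ball $|\beta|\le r_n$, (5) and (6) give $W(t,\beta)-\tau=O_p(r_n)$ and

$$W(t,\beta)-\tau=W(t,0)-\tau+g(t)'\beta+O_p\big(r_n^2+\sqrt{r_n\log n/m}\big).$$

Expand $\ell$ to second order at $\tau$. The total error in $\tilde D$ is $O_p(nr_n^3+nr_n^{3/2}\sqrt{\log n/m})$, which is $o_p(1)$ because $\xi<1/5$. So, uniformly on the ball,

$$2\tau(1-\tau)\{\tilde D(\beta)-\tilde D(0)\}=2\beta's_n+\beta'J_n\beta+o_p(1),$$

where

$$J_n=\int_{\mathcal X_n}N\,gg'\,dt,\qquad s_n=\sum_j\{I(y_j\le0)-\tau\}\int_{\mathcal X_n}K_b(z_j-t)g(t)\,dt.$$

Here $J_n/n\to E[f(0|z)^2xx']$ in probability, and the limit is positive definite. The coefficients in $s_n$ are bounded functions of the regressors. Apart from $o_p(n)$ indices near the boundary, they equal $f(0|z_j)x_j+o(1)$ uniformly. Lindeberg's theorem, applied conditionally on the regressors, gives

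$$n^{-1/2}s_n\xrightarrow{d}N\big(0,\tau(1-\tau)E[f(0|z)^2xx']\big).$$

The point $-J_n^{-1}s_n$ lies in the ball with probability tending to one. Comparing it with $\tilde\beta$ yields $\tilde\beta=-J_n^{-1}s_n+o_p(n^{-1/2})$. $\square$

### Proof of Theorem 4.2

Reflecting $y$ exchanges $\tau$ and $1-\tau$. It also changes the convention for zero residuals, which the argument does not use. So let $\tau\ge1/2$ and $\rho=1-\tau$. Define

$$\Lambda_+=\Lambda,\qquad\Lambda_-=\log(\rho/\tau^2)\le\Lambda,\qquad h_\pm(g)=H(g)-\Lambda_\pm(1-g).$$

*Step 1: a lower bound depending on $P$.* Fix $r>0$. Let $|\beta|\ge M>r$ and $v=\beta/|\beta|$. We compare $\beta$ with $rv$.

At a regular center $t$ and for large $n$, the sign of $x'v$ is constant on the window, so the two planes are ordered there. Split the mass of the window into three parts: $R$ between the planes, $U$ beyond the plane $\beta$, and $A$ on the opposite side of the plane $rv$. With $\pm$ denoting the sign of $x_t'v$, Lemma B.2 bounds the integrand of $\tilde D(rv)-\tilde D(\beta)$ by

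$$\Lambda_\pm R+\Lambda U-S(A,R)\le\Lambda N^a(t)+\Lambda_\pm R^0+\Lambda U^0-S(A^0,R^0).$$

Here the superscript $0$ marks clean parts, and we used the monotonicity of $S$.

Put $g_v(t)=G_{rv}(t)$ if $x_t'v>0$, and $g_v(t)=1-G_{rv}(t)$ otherwise. By Lemma B.1, $(A^0,R^0,U^0)/n$ is within $\zeta$ of $p(t)(g_v(t),1-g_v(t),0)$. So the bound is at most

$$\Lambda N^a(t)-np(t)h_\pm(g_v(t))+\zeta n.$$

At the other centers the integrand is at most $\Lambda N(t)$, and their clean mass integrates to at most $\zeta n$. Therefore

$$\tilde D(rv)-\tilde D(\beta)\le\Lambda k-n\{\Gamma(r)-\zeta\},\qquad\Gamma(r)=\inf_{|v|=1}E\,h_\pm(g_v(z)).\tag{7}$$

No breakdown occurs for $k\le cn$ if $\Lambda c<\Gamma(r)$.

*Step 2: values of $\Gamma$.* The functions $h_\pm$ are strictly concave. Their maximizers are

$$g_+=\frac1{1+\rho}>\tau,\qquad g_-=\frac\rho{\rho+\tau^2}>\rho,$$

and their maxima are $\log(1+\rho)$ and $\log(1+\tau^2/\rho)\ge\log(1+\rho)$. Moreover,

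$$h_+(\tau)=-\tau\log\tau=\Lambda c_-,\qquad h_-(\rho)-h_+(\tau)=\log(1/\rho)+2\tau\log\tau\ge0,$$

because $\tau\log\tau$ is increasing on $[1/2,1]$.

For small $r$, Assumption 1(ii) gives $g_v\in(\tau,g_+)$ where $x'v>0$, and $g_v\in(\rho,g_-)$ where $x'v<0$. Thus $h_\pm(g_v(z))>\Lambda c_-$ almost surely. The expectation is continuous in $v$ by dominated convergence, and the sphere is compact. Hence $\Gamma(r)>\Lambda c_-$, which proves the strict lower bound.

Next take errors independent of $z$. Choose a sequence of continuous, strictly increasing distribution functions with $F(0)=\tau$ such that $F(e)\to g_+$ and $F(-e)\to1-g_-$ for each $e>0$. This is possible since $1-g_-<\tau<g_+$. The convergence is uniform on compact subsets of $(0,\infty)$, and slabs have uniformly small probability. So $\liminf\Gamma(1)\ge\log(1+\rho)=\Lambda c_+$. By (7), the supremum of $\underline\varepsilon(P)$ is at least $c_+/(1+c_+)$.

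*Step 3: the attack.* Add $\lfloor c_1n\rfloor$ points with $y=2T$ and $z$ drawn from $p$. Add $\lfloor c_2n\rfloor$ points at the center of the cube, a fraction $\tau$ of them (rounded) with $y=T/2$ and the rest with $y=2T$.

The cluster is balanced at $\beta_T$ and entirely positive on $B_T$. By Lemmas B.1 and B.4, uniformly on $B_T$,

$$\frac{\tilde D(\beta)-\tilde D(\beta_T)}n=c_2\,\ell(0)+E\,\Phi(G_\beta,1-G_\beta+c_1)-\Phi(1,c_1)+o_p(1),\tag{8}$$

where $\ell(0)=\Lambda$.

For arbitrary $P$, drop the nonnegative expectation and take $c_1=\rho^2/(1-\rho^2)$. Then $\Phi(1,c_1)=\log(1+\rho)-\Lambda c_1$. So breakdown occurs whenever $c_1+c_2>c_+$, which proves the upper bound.

For $P=P_\nu$ of Lemma B.3, take $c_1=\rho^2/\tau$. The function $-\tau^2\log\tau+(1-\tau)^2\log(1-\tau)$ is concave on $[1/2,1]$ and vanishes at both ends. It is therefore nonnegative, which means that $c_1\le c_-$. The equality case of Lemma B.2 gives

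$$\Phi(\tau,\rho+c_1)-\Phi(1,c_1)=\Lambda(\rho+c_1)-H(\tau)=\Lambda(c_1-c_-)\le0.$$

For $G\in\{0,1\}$ we have $\Phi(G,1-G+c_1)\ge\Phi(1,c_1)$. So for large $\nu$ the right side of (8) is at least $\Lambda(c_1+c_2-c_-)-\zeta$. Hence the infimum of $\overline\varepsilon(P)$ is $c_-/(1+c_-)$. $\square$

### Proof of Theorem 5.1

Let $\chi(a)=\ell_\lambda(\frac{1-a}2)-\ell_\lambda(\min\{a,\frac12\})$ and $\sigma=|\ell_\lambda'(1/3)|$. Direct calculation gives

$$\chi(\tfrac13)=0,\qquad\chi'(\tfrac13)=\tfrac32\sigma,\qquad\chi(1)=\ell_\lambda(0),\qquad\sigma=\lambda(2/3)^{\lambda-1}\ell_\lambda(0).$$

So the condition of the theorem is $\sigma\ge\ell_\lambda(0)$.

Suppose that it holds. Then $s=\lambda-2\in[-1,3]$. We have $\ell_\lambda''(w)=2\{(2w)^s+(2-2w)^s\}$. For $0<a\le1/2$ the ratio $(1+a)/(2-2a)$ lies in $[\frac12,\frac32]$, and therefore

$$(1-a)^s+(1+a)^s\le4(2-2a)^s.$$

It follows that $\chi$ is concave on $[0,\frac12]$, so it lies below its tangent at $1/3$ there. On $[\frac12,1]$ it is convex and lies below this tangent at both end points. Hence

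$$\chi(a)\le\tfrac32\sigma(a-\tfrac13)\quad\text{for all }a\in[0,1].$$

Let $|\beta|\ge M$. At a regular center, the integrand of $\tilde D(0)-\tilde D(\beta)$ is at most

$$N\{\chi(N^a/N)+\zeta\}\le\sigma(N^a-\tfrac12N^0)+\zeta N.$$

At the other centers it is at most $\ell_\lambda(0)N\le\sigma N$. Thus $\tilde D(0)-\tilde D(\beta)\le\sigma(k-n/2)+\zeta(n+k)$. This is negative if $k\le cn$ with $c<1/2$.

Now suppose that $\sigma<\ell_\lambda(0)$. The derivation of (8) applies with $\ell_\lambda$ in place of $\ell$. Take $P=P_\nu$, $c_1=\frac12-u$ with $u>0$ small, and $a=c_1/(1+c_1)$. Since $\chi(a)<0$, the worst of the three values $G\in\{0,\frac12,1\}$ is $\frac12$. For large $\nu$, the right side of (8) is therefore at least

$$c_2\,\ell_\lambda(0)+(1+c_1)\chi(a)-\zeta=c_2\,\ell_\lambda(0)-\sigma u+o(u)-\zeta.$$

This is positive for some $c_2<u$, and then $c_1+c_2<1/2$. $\square$

### Proof of Theorem 5.2

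(i) Consider a window with clean mass one and added mass $u$. Suppose that its clean share of negative residuals is $1/2$ at $0$, and $G\in[\frac12,\frac34]$ at $\beta$. Since $\Phi=(1+u)\log2-S$, the difference of the integrands is the value of $S$ at $\beta$ minus its value at $0$.

The value at $0$ is at least $S(\frac12,\frac12+u)$. The value at $\beta$ is at most $S(G,1-G+u)$ if $u\le2G-1$, and at most $(1+u)\log2$ otherwise. The difference of these bounds equals $-\ell(G)$ at $u=0$. Its derivative is $\log\{(\frac12+u)/(1-G+u)\}\le\log2$ in the first range, and is at most $\log2$ in the second. So the difference is at most $u\log2-\ell(G)$.

The upper bound on $S$ at $\beta$ only decreases if $G$ exceeds $3/4$, and the case $G<1/2$ is symmetric. Let $\mathcal I_0(\beta)$ be $\mathcal I(\beta)$ with $G_\beta$ truncated to $[\frac14,\frac34]$. Lemma B.1 then gives, uniformly over all $\beta$,

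$$\tilde D(0)-\tilde D(\beta)\le k\log2-n\,\mathcal I_0(\beta)+\zeta n.$$

The function $\mathcal I_0$ is continuous, is positive away from $0$, and tends to $\ell(3/4)$ at infinity. It agrees with $\mathcal I$ on some ball around $0$. Let $c_P\log2>0$ be its infimum outside this ball. Then (i) follows.

(ii) Choose $L$ interior points $t_1,\dots,t_L$ such that any $d+1$ of the vectors $x_{t_l}$ are linearly independent. At each $t_l$ add $\lfloor cn/(2L)\rfloor$ points at each of the two heights $x_{t_l}'\beta\pm\delta'$.

If $\delta'$ is small enough, every $\beta'$ with $|\beta'-\beta|>\delta$ leaves at least $L-d$ clusters with residuals of a single sign. By Lemmas B.1 and B.4,

$$\tilde D(\beta')/n\ge(1-d/L)\,c\log2-o_p(1),\qquad\tilde D(\beta)/n=\mathcal I(\beta)+o_p(1).$$

Taking $L$ large proves (ii). $\square$

## B Auxiliary lemmas

We use the following consequence of Chernozhukov, Chetverikov, and Kato (2014, Corollary 5.1). Let a measurable class of functions $g$ be uniformly bounded, with uniform $L_2$ covering numbers at most $(C/\epsilon)^C$ and second moments at most $\sigma^2$, where $\sigma^2\ge1/n$. Then, for i.i.d. observations,

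$$E\sup_g\Big|\sum_{j\le n}(g_j-Eg)\Big|\le C\big(\sigma\sqrt{n\log n}+\log n\big).\tag{B.1}$$

We apply it to $K((z-t)/b)$ multiplied by $1$, by $I(y\le x'\beta)$, or by $G_\beta(z)$, and to differences of such functions. The covering condition holds uniformly in $b$. Indeed, $\kappa$ has bounded variation, half-spaces form a VC class, and the condition is preserved by products, differences, and conditional expectations (Nolan and Pollard (1987)).

**Lemma B.1.** *Suppose that Assumptions 1 and 2 hold, and fix $\eta>0$. Then, in probability,*

$$\sup_{t\in[b,1-b]^d}|N^0(t)/n-p(t)|\to0,\qquad\sup_\beta\ \sup_{t\in\mathcal X_n\setminus Z(\beta,\eta)}|W^0(t,\beta)-G_\beta(t)|\to0.$$

*Uniformly in $\beta$, the Lebesgue measure of $Z(\beta,\eta)$ is at most $C\eta$, and its clean empirical measure is at most $C\eta+o_p(1)$.*

*Proof.* By (B.1), the kernel averages differ from their expectations by $O_p(\sqrt{\log n/(nb^d)})$, uniformly. It remains to bound the oscillation of $p$ and $G_\beta$ over a window.

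By Dini's theorem, $F(e|z)$ tends to $0$ and $1$ as $e\to\mp\infty$ uniformly in $z$. So $F$ is uniformly continuous, as is $p$. If $|\beta|\le b^{-1/2}$, then $x'\beta$ varies by $O(b^{1/2})$ over a window. If $|\beta|>b^{-1/2}$ and $t\notin Z(\beta,\eta)$, then $x'\beta$ has one sign on the window and $|x'\beta|\ge\eta b^{-1/2}/2$ for large $n$. In both cases the oscillation tends to zero uniformly.

The set $Z(\beta,\eta)$ is empty or lies in a slab of width at most $C\eta$. Slabs form a Glivenko–Cantelli class. $\square$

**Lemma B.2.** *Let $\tau\ge1/2$, $\rho=1-\tau$, and $A,R,U\ge0$. Then*

$$\Phi(A,R+U)-\Phi(A+R,U)\le\Lambda R+\Lambda U-S(A,R),$$

$$\Phi(R+U,A)-\Phi(U,A+R)\le R\log(\rho/\tau^2)+\Lambda U-S(A,R).$$

*Equality holds if $U=\rho R/\tau$.*

*Proof.* We have $\Phi(u,v)=-S(u,v)-u\log\tau-v\log\rho$. The grouping property of entropy gives

$$S(A+R,U)+S(A,R)=S(A,R+U)+S(R,U).$$

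So the two left sides equal $S(R,U)-S(A,R)\pm R\log(\tau/\rho)$. By Gibbs' inequality, $S(R,U)\le R\log(1/\tau)+U\log(1/\rho)$, with equality if $U=\rho R/\tau$. $\square$

**Lemma B.3.** *Under $P_\nu$, let $z$ be uniform and $e=\exp(\nu z_1)u$. Here $u$ is independent of $z$ and has a fixed continuous, strictly increasing distribution function with value $\tau$ at zero. Then Assumption 1 holds. For each $\delta>0$, uniformly in $\beta$, the set*

$$\{z\in\mathcal X:\operatorname{dist}(G_\beta(z),\{0,\tau,1\})>\delta\}$$

*has Lebesgue measure at most $C_\delta/\nu$ and clean empirical measure at most $C_\delta/\nu+o_p(1)$.*

*Proof.* The set is contained in $\{z:\big|\log|x'\beta|-\nu z_1\big|\le L\}$ for some $L$ depending on $\delta$. Fix $z_2,\dots,z_d$, so that $x'\beta$ is affine in $z_1$. If it vanishes identically, the section is empty. Otherwise remove the interval of length $4/\nu$ centered at its zero, if it has one.

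At most two intervals remain, and on each the derivative of $\log|x'\beta|-\nu z_1$ is at most $-\nu/2$. So the section has length at most $(4+8L)/\nu$.

The containing sets are finite Boolean combinations of positivity sets of the linear span of $1,z_1,\dots,z_d$ and $\exp(\nu z_1)$. They form a VC class, which gives the empirical bound. $\square$

**Lemma B.4.** *Let a sample of size $O(n)$ consist of a diffuse part, whose regressors are drawn from $p$, and clusters at finitely many fixed, distinct interior points $t_l$. Let $n_l^-(\beta)$ and $n_l^+(\beta)$ count the negative and positive residuals in cluster $l$. Under Assumptions 1 and 2, uniformly in $\beta$ and in the responses,*

$$\tilde D(\beta)=\tilde D_{\rm diffuse}(\beta)+\sum_l\Phi(n_l^-(\beta),n_l^+(\beta))+o_p(n).$$

*The same holds with $\ell_\lambda$, $\lambda>0$, in place of $\ell$.*

*Proof.* Subadditivity of $\Phi$ gives the upper bound. For large $n$, the cubes $t_l+[-b,b]^d$ are disjoint and lie in $\mathcal X_n$. The diffuse mass integrates to $o_p(n)$ over them, so they contribute $o_p(n)$ to $\tilde D_{\rm diffuse}$.

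By convexity and homogeneity, the integral of $\Phi$ over the $l$th cube is at least $\Phi(n_l^-+o_p(n),\,n_l^++o_p(n))$. By homogeneity and uniform continuity on bounded sets, this equals $\Phi(n_l^-,n_l^+)+o_p(n)$. Only convexity and continuity of $\ell$ on $[0,1]$ were used. $\square$
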